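# Eisenberg–Gale markets: Dynamic efficiency and the instability of proportional fairness

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a polyhedral Eisenberg–Gale market that is kept in equilibrium while buyers arrive, are served, and leave. An adversary chooses the buyers. Their budgets and demands are bounded above and below, and the demand arriving in any interval must fit, up to a constant burst, into a fraction $r$ of the supply in that interval. The *dynamic efficiency* of the market is the supremum of the $r$ for which the population always stays bounded. A planner can handle every $r<1$.

We prove that the worst dynamic efficiency of a market with $J$ goods is $\Theta(1/\log J)$. This order is attained by networks with fixed routes, unit capacities and equal budgets, so proportional fairness can be unstable at arbitrarily low load. Over competition monotone markets the infimum is exactly $1/2$, and every submodular utility allocation market has dynamic efficiency $1$. For markets with $n$ agents (types of buyers), the worst case lies between $\Omega(n^{-1/3})$ and $O((\log n/n)^{1/4})$.

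*Keywords:* Fisher market; Proportional fairness; Competition monotonicity; Adversarial queueing; Maximal inequality

## 1. Introduction

Jain and Vazirani (2010) brought Fisher's linear market and the resource allocation markets of Kelly (1997) under one definition. They asked how much output such a market loses by being in equilibrium. With the agents' money held fixed, they found that submodular utility allocation (SUA) markets lose nothing, whereas flow markets can lose nearly everything.

In Kelly's application, congestion control, money is not fixed. The equilibrium is the proportionally fair allocation, and the money behind a route is its number of unfinished transfers. A neglected route therefore grows richer until it is served. Does this feedback repair the inefficiency?

For stationary traffic it does. Under Poisson arrivals, proportional fairness is stable at every load below capacity, for exponential file sizes (Bonald and Massoulié, 2001) and for phase-type sizes (Massoulié, 2007). But traffic patterns shift over time. Adversarial queueing theory (Borodin et al., 2001; Andrews et al., 2001) asks whether a protocol survives all shifts that stay within capacity. For packet routing, one of its main findings is that FIFO can fail at arbitrarily low load (Bhattacharjee et al., 2005). We ask the same question of the market mechanism.

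### 1.1. Results

The dynamic efficiency $e(P)$ of a market $P$ is the critical load against an adversary whose buyers have budgets and demands bounded above and below. All markets are polyhedral, as in Jain and Vazirani (2010). Section 2 gives the definitions.

Our main result is that the feedback can fail at any positive load. There are networks with $J$ unit capacity edges and fixed routes for which $e(P)=O(1/\log J)$ (Theorem 10). This is tight, since every market with $J$ goods has $e(P)\ge(1-o(1))/\ln J$ (Theorem 5).

Jain and Vazirani proposed *competition monotonicity* as a substitute for weak gross substitutability. This property removes the dependence on the size of the market. It implies $e(P)\ge1/2$ (Theorem 4), and Fisher's linear markets show that $1/2$ is best possible (Theorem 8). SUA markets, which include the single-source multiple-sink market, have $e(P)=1$ (Theorem 4).

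In terms of the number $n$ of agents the loss is polynomial. Every market has $e(P)\ge\frac13(2n)^{-1/3}$ (Theorem 6), and some have $e(P)=O((\log n/n)^{1/4})$ (Theorem 11). We do not close this gap.

### 1.2. Earlier work and techniques

The closest work concerns the weighted flow time of proportional fairness when it is given extra speed. Im et al. (2018) showed that speed $e+\varepsilon$ makes it constant competitive under a condition implied by competition monotonicity. Jäger et al. (2026, 2027) obtained speed $2+\varepsilon$ for support-submodular polytopes and speed $O(\log J)$ for $J$ packing constraints. They also showed that every online algorithm needs speed $\Omega(\sqrt{\log J})$.

Their upper bounds imply stability at the reciprocal loads. Thus, for packing constraints, the order of magnitude in Theorem 5 follows from their work. So does the bound $1/2$, once Lemma 3 is known. Lower bounds on flow time do not imply instability: a single link needs speed $2$ (Edmonds, 2000), yet is stable at every load below $1$. Our instability theorems do imply lower bounds on flow time. They show that the speed proportional fairness needs is $\Theta(\log J)$ (Corollary 12).

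All our stability results come from one maximal inequality for paths of prices. The operator involved is the reciprocal of the one-sided minimal operator of Cruz-Uribe et al. (1995). Maximal inequalities in lattices are studied by García-Cuerva et al. (1993). We use the inequality by averaging over a comparison schedule, an idea from dual fitting (Anand et al., 2012; Jäger et al., 2027).

For instability, we prescribe departure times and let the equilibrium determine the demands. In the two main constructions, a small amount of money steers the prices from one good to the next.

## 2. Markets with arriving buyers

A *market* with $n$ agents is a down-closed polytope $P\subset\mathbf R^n_+$ of feasible utilities that contains a positive vector. Let $\mathbf 1_i$ be the $i$th unit vector, and put
$$h(\beta)=\max_{y\in P}\beta\cdot y,\qquad v_i=h(\mathbf 1_i).$$

Given money $m\ge0$, the *equilibrium* $u$ maximizes $\sum_i m_i\log u_i$ over $P$. The *rate* of agent $i$ is $\beta_i=m_i/u_i$, her price for one unit of utility. We set $u_i=\beta_i=0$ if $m_i=0$. The optimality condition is $\beta\cdot u=h(\beta)$. Hence, with $N=\sum_i m_i$,
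$$h(\beta)=N,\qquad m_i/v_i\le\beta_i\le N/v_i. \tag{1}$$

The market *has $J$ goods* if $P$ consists of the utilities attainable by dividing one unit of each of $J$ goods. Here agent $i$ has a concave, nondecreasing, piecewise linear utility $U_i$ that is homogeneous of degree one. This covers Fisher's linear case and Kelly's markets.

The market is *competition monotone* if raising one agent's money never raises another's equilibrium utility. It is an *SUA market* if $P$ is a polymatroid. SUA markets and linear Fisher markets are competition monotone (Jain and Vazirani, 2010, Theorems 35 and 28).

Now let $P$ describe the supply per unit time. An *input* is a sequence of buyers. Buyer $k$ belongs to an agent $i(k)$, arrives at time $a_k\ge0$, and has a *budget* $w_k$ and a *demand* $d_k$.

At each time $t$ the market is in equilibrium, where $m_i(t)$ is the total budget of the buyers of agent $i$ who are present. Buyer $k$ receives $w_k/\beta_{i(k)}(t)$ units of utility per unit time, and leaves when she has received $d_k$. Splitting a buyer into equal parts, budget and demand alike, does not affect the process.

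The input *has load $r$* if there is a constant $B$ such that $1/B\le w_k,d_k\le B$ for all $k$, and
$$\sum_{k:\ s\le a_k\le t}d_k\mathbf 1_{i(k)}\ \in\ \bigl(r(t-s)+B\bigr)P\qquad\text{for all }s\le t.$$
The *dynamic efficiency* $e(P)$ is the supremum of the $r$ such that $N(t)$ is bounded on each input with load $r$. Clearly $e(P)\le1$.

A planner could serve each buyer at constant speed during the $B/\kappa$ time units after her arrival. We call this *uniform service*. It uses only $(r+\kappa)P$, so it bounds all delays whenever $r<1$.

## 3. A sufficient condition for stability

Step functions will be nonnegative and right-continuous, with bounded support and finitely many steps. For such a function $f$, define
$$\mathcal Hf(a)=\sup_{b>a}\ \frac{b-a}{\int_a^b dt/f(t)},$$
where $1/0=\infty$. This is the largest harmonic mean of $f$ over an interval that starts at $a$. We have $\mathcal Hf\ge f$, and $\mathcal Hf=0$ wherever $f=0$. Powers and $\mathcal H$ act on vectors coordinatewise.

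**Lemma 1.** *Let $0<\theta\le1$. Suppose that every equilibrium satisfies $\beta^\theta\cdot u=h(\beta^\theta)$, and that every vector $\beta(t)$ of step functions satisfies*
$$\int h\bigl((\mathcal H\beta)^\theta\bigr)\le G\int h(\beta^\theta). \tag{2}$$
*Then $e(P)\ge1/G$.*

For $\theta=1$ the first hypothesis always holds.

**Proof.** Fix an input with load $r<1/G$, and choose $\kappa>0$ with $(r+2\kappa)G<1$. The letter $C$ denotes constants that depend only on $P,\theta,G,r,\kappa,B$.

Let $E(t)=\beta(t)^\theta\cdot u(t)$. While present, buyer $k$ contributes $w_k\beta_{i(k)}^{\theta-1}$ to $E$. By (1), a group of buyers with total budget $\mu$ contributes at most $C\mu^\theta$, and $E\ge N^\theta/C$.

Fix $s<t$. Replace $\beta$ by $0$ outside $[s,t)$ and let $g=\mathcal H\beta$. Consider a buyer $k$ of agent $i$ whose stay meets $[s,t)$ in $[a'_k,b_k)$. For $a$ in this interval we have $w_k\int_a^{b_k}1/\beta_i\le d_k$. So Hölder's inequality gives
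$$w_k\int_a^{b_k}\beta_i^{\theta-1}\le w_k(b_k-a)^\theta\Bigl(\int_a^{b_k}1/\beta_i\Bigr)^{1-\theta}\le d_k\,g_i(a)^\theta. \tag{3}$$

Give buyer $k$ the window $[a'_k,a'_k+\ell_k]$. If she arrives after $s$, take $\ell_k=B/\kappa$. For the buyers present at $s$, take $\ell_k=CN(s)$, large enough that their total demand lies in $\kappa\ell_kP$. Let $\rho(a)$ be the sum of $(d_k/\ell_k)\mathbf 1_{i(k)}$ over the windows containing $a$. Then $\rho(a)\in(r+2\kappa)P$.

Bound each buyer's contribution inside her window directly. Bound the rest by averaging (3) over $a$ in the window. This gives
$$\int_s^tE\le C\bigl(N(s)^{1+\theta}+t-s+1\bigr)+\int\rho\cdot g^\theta .$$
By the two hypotheses, the last term is at most $(r+2\kappa)G\int_s^tE$. Therefore
$$\int_s^tN^\theta\le C\bigl(N(s)^{1+\theta}+t-s+1\bigr). \tag{4}$$

Now fix $0<\delta<1/4$ and suppose that $N(t)=M$ is large. Let $s$ be the supremum of the earlier times at which $N\le\delta M$. The money arriving in an interval of length $x$ is at most $C(x+1)$. Hence $N(s)\le2\delta M$, and $N\ge M/2$ on a subinterval of $[s,t]$ of length $M/C$.

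Since $N>\delta M$ on $(s,t]$, the term $C(t-s)$ is at most half of the left side of (4) when $M$ is large. We obtain $M^{1+\theta}\le C((\delta M)^{1+\theta}+1)$, with $C$ independent of $\delta$. For small $\delta$ this bounds $M$. □

## 4. Competition monotone and SUA markets

Call $h$ *submodular* if $h(x)+h(x')\ge h(x\vee x')+h(x\wedge x')$ for all $x,x'\ge0$. Below, $0/0=0$.

**Lemma 2.** *Let $h$ be submodular and $0<\theta\le1$. Let $\beta$ be a vector of step functions, let $g=\mathcal H\beta$, and let $y(t)$ be a vertex of $P$ maximizing $y\cdot g(t)^\theta$. Then*
$$\int\sum_i y_i\,g_i^{1+\theta}/\beta_i\le(1+1/\theta)\int h(g^\theta). \tag{5}$$
*Moreover, (2) holds with $G=(1+1/\theta)^\theta$.*

**Proof.** For $s\ge t$, let $\Gamma(t,s)$ be the coordinatewise infimum of $g^\theta$ on $[t,s]$. Put
$$\Psi(t)=\int_{-\infty}^t h(g(s)^\theta)\,ds+\int_t^\infty h(\Gamma(t,s))\,ds .$$
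This function is nondecreasing, and it goes from $0$ to $\int h(g^\theta)$. We bound its derivative from below.

The supremum defining $g_i(t)$ is attained at a breakpoint of $\beta_i$. So on each step, $g_i$ is the maximum of finitely many linear fractional functions. Call $i$ *active* at $t$ if $g_i(t)>\beta_i(t)$. For all but finitely many $t$, each active $i$ has an endpoint $b_i$ that is optimal throughout a neighborhood of $t$. Differentiating gives
$$g_i'(t)=\frac{g_i(t)}{b_i-t}\Bigl(\frac{g_i(t)}{\beta_i(t)}-1\Bigr)>0 .$$

Suppose that $b_i$ is optimal at $t'$. Then every initial part of $[t',b_i)$ has harmonic mean at most $g_i(t')$, so every final part has harmonic mean at least $g_i(t')$. Thus $\Gamma_i(t',s)=g_i(t')^\theta$ for $t'\le s<b_i$.

Take $t'$ slightly larger than $t$, and let $s\ge t'$. Let $\Delta_i(s)=g_i(t')^\theta-g_i(t)^\theta$ if $i$ is active and $s<b_i$, and let $\Delta_i(s)=0$ otherwise. Then $\Gamma(t',s)\ge\Gamma(t,s)+\Delta(s)$. Also $\Gamma(t,s)\le g(t)^\theta$, with equality on the support of $\Delta(s)$. By submodularity and the choice of $y(t)$,
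$$h(\Gamma(t',s))-h(\Gamma(t,s))\ge h\bigl(g(t)^\theta+\Delta(s)\bigr)-h\bigl(g(t)^\theta\bigr)\ge y(t)\cdot\Delta(s).$$

Integrate over $s$ and let $t'\downarrow t$. Almost everywhere,
$$\Psi'\ge\theta\sum_i y_ig_i^\theta\,(g_i/\beta_i-1).$$
Integrating over $t$ proves (5).

For the last claim, normalize $y_ig_i^\theta\,dt$ to a probability measure on pairs $(i,t)$. By (5), the mean of $g_i/\beta_i$ is at most $1+1/\theta$. Jensen's inequality for $x^{-\theta}$ now gives
$$\int h(\beta^\theta)\ge\int y\cdot\beta^\theta\ge(1+1/\theta)^{-\theta}\int h(g^\theta).\qquad□$$

We record the case $n=\theta=1$ for later use:
$$\int(\mathcal Hf)^2/f\le2\int\mathcal Hf\le4\int f. \tag{6}$$

The second half of the next proof is the standard argument for polybasic polyhedra (Fujishige et al., 2004).

**Lemma 3.** *If $P$ is competition monotone, then $h$ is submodular.*

**Proof.** We first show that no edge direction $d$ of $P$ has two positive entries. Suppose $d_i,d_j>0$ with $i\ne j$. Take $u$ in the relative interior of the edge, and restrict the market to the agents in the support of $u$.

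Take $\beta$ in the relative interior of the normal cone of the edge. Then $\beta>0$. Indeed, if $\beta_l\le0$, then lowering $u_l$ would stay on the edge, and $d$ would be parallel to $\mathbf 1_l$. So $u$ is the equilibrium for the money $m_l=\beta_lu_l$.

For small $t>0$, set $\beta'_l=m_l/(u_l+td_l)$ for $l\ne i$, and define $\beta'_i$ by $\beta'\cdot d=0$. Then $\beta'$ is still in the normal cone. Since $\beta'_ld_l\le\beta_ld_l$ for $l\ne i$, we have $\beta'_i\ge\beta_i$. Hence $u+td$ is the equilibrium after $m_i$ alone is raised to $\beta'_i(u_i+td_i)$. But agent $j$ has gained, a contradiction.

Now raise coordinate $j$ of a generic vector $\beta>0$. The vertex maximizing $\beta\cdot y$ moves along edges with $d_j>0$, so its other coordinates do not increase. This vertex is $\nabla h(\beta)$. By continuity, $h$ has decreasing differences in every pair of coordinates, which is equivalent to submodularity. □

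**Theorem 4.** *Every competition monotone market has $e(P)\ge1/2$. Every SUA market has $e(P)=1$.*

**Proof.** The first claim follows from Lemmas 1–3 with $\theta=1$.

In a polymatroid, $u$ maximizes $\beta\cdot y$ exactly when it makes all the sets $\{i:\beta_i>\lambda\}$, $\lambda\ge0$, tight. The vector $\beta^\theta$ has the same level sets as $\beta$. So Lemma 1 applies for every $\theta\in(0,1]$, and $(1+1/\theta)^\theta\to1$ as $\theta\to0$. □

## 5. Dynamic efficiency of arbitrary markets

In this section we verify (2) with $\theta=1$. Write $g=\mathcal H\beta$ and $N(t)=h(\beta(t))$.

**Theorem 5.** *Every market with $J\ge3$ goods has $e(P)\ge1/(\ln J+O(\ln\ln J))$.*

**Proof.** By linear programming duality there are step functions $p_1,\dots,p_J$ with $\sum_jp_j=N$, such that $\beta_i(t)U_i(x)\le p(t)\cdot x$ for all bundles $x$.

Let $\mathcal Mf(a)$ be the supremum of the averages of $f$ over intervals $[a,b]$. We use the inequality $|\{\mathcal Mf>\lambda\}|\le\lambda^{-1}\int f$ (Riesz, 1932).

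Fix $0<\varepsilon<1$. Let $N^*(a)$ be the least $\Lambda\ge0$ with $\mathcal M1_{\{N>\Lambda\}}(a)\le\varepsilon$. Then $|\{N^*>\Lambda\}|\le|\{N>\Lambda\}|/\varepsilon$, so $\int N^*\le\varepsilon^{-1}\int N$. Define
$$q_j(a)=\mathcal M\bigl(p_j1_{\{N\le N^*(a)\}}\bigr)(a).$$

For $I=[a,b]$, the subset $I'$ on which $N\le N^*(a)$ has measure at least $(1-\varepsilon)|I|$. By the Cauchy–Schwarz inequality, the harmonic mean of $x\cdot p$ on $I$ is at most $|I|\,|I'|^{-2}\int_{I'}x\cdot p$. Thus $\mathcal H(x\cdot p)\le(1-\varepsilon)^{-2}x\cdot q$.

If the bundles $x_i$ realize $y\in P$, then $y_ig_i\le\mathcal H(x_i\cdot p)$. Summing over $i$ gives
$$h(g)\le(1-\varepsilon)^{-2}\sum_jq_j .$$

Suppose that $\varepsilon^2N^*(a)/J<\lambda<q_j(a)$. Discarding the values $p_j\le\varepsilon\lambda$ lowers an average by at most $\varepsilon\lambda$. Therefore
$$\mathcal M\bigl(p_j1_{\{\varepsilon^2N/J<\lambda<p_j/\varepsilon\}}\bigr)(a)>(1-\varepsilon)\lambda .$$
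Apply Riesz's inequality, integrate over $\lambda$, and use $p_j\le N$. This gives
$$\int q_j\le\frac{\varepsilon^2}{J}\int N^*+\frac{\ln(J/\varepsilon^3)}{1-\varepsilon}\int p_j .$$
So (2) holds with $G=(1-\varepsilon)^{-3}(\varepsilon+\ln(J/\varepsilon^3))$. Take $\varepsilon=1/(2+\ln J)$. □

**Theorem 6.** *Every market with $n$ agents has $e(P)\ge\frac13(2n)^{-1/3}$.*

**Proof.** Choose the units of utility so that the equilibrium for $m=(1,\dots,1)$ is $(1,\dots,1)$. Then $\sum_i\beta_i\le h(\beta)$ for all $\beta\ge0$, and $\sum_iy_i\le n$ for all $y\in P$.

Let $R=(2n)^{1/3}$. Let $z_i=g_i$ where $g_i>R\beta_i$, and $z_i=0$ elsewhere. Then $h(g)\le RN+h(z)$. Since $z_i\le g_i^2/(R\beta_i)$, inequality (6) gives
$$\int\sum_iz_i\le\frac4R\int N .$$

For fixed $y\in P$ we have $y_i\beta_i\le N$ at all times, so $y_iz_i\le\mathcal HN$. Hence
$$y\cdot z\le\sqrt{\mathcal HN}\,\sum_i\sqrt{y_iz_i}\le\Bigl(n\,\mathcal HN\sum_iz_i\Bigr)^{1/2}.$$
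By Cauchy–Schwarz and (6), $\int h(z)\le\sqrt{8n/R}\int N=2R\int N$. So (2) holds with $G=3R$. □

## 6. Unstable inputs from periodic plans

A *plan* is a family of *cohorts* on the integer steps. It is periodic, and finitely many cohorts start in each step. Cohort $k$ has an agent $i(k)$, a rational mass $\mu_k>0$, a first step, and a later last step. It is *new* in its first step, *old* in its remaining steps, and *present* in both cases. Every step is required to have an old cohort.

A money vector is *admissible for step $\tau$* if it arises by giving each old cohort money in $[\mu_k,2\mu_k]$ and each new cohort money in $(0,2\mu_k]$.

Suppose that $\beta_{i(k)}\ge\gamma_{k\tau}>0$ whenever $k$ is present in step $\tau$ and the money is admissible for $\tau$. Define the *work* of cohort $k$ as
$$W_k=\mu_k\sum_\tau1/\gamma_{k\tau},$$
where the sum is over the steps in which $k$ is present.

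**Lemma 7.** *Suppose that $\sum_{k\text{ new}}W_k\mathbf 1_{i(k)}\in rP$ in every step. Then there is an input with equal budgets that has load $r'$ for every $r'>r$, and on which $N(t)\to\infty$. In particular, $e(P)\le r$.*

**Proof.** Run the steps $\tau=1,2,\dots$, and let step $\tau$ last $\tau$ time units. At the start of each time unit, give each new cohort $k$ one buyer with budget $\mu_k$. Prescribe that she leave at the end of the last step of her cohort.

This prescribes the money, and hence the equilibrium, at all times. Define each buyer's demand to be the utility she receives during her prescribed stay. She is always served at positive speed, so the actual process follows the prescription.

Let $T$ bound the number of steps of a cohort. For $\tau\ge2T$, the money during step $\tau$ is $\tau-T$ times an admissible vector. Rates scale linearly with money. So in this step a buyer of cohort $k$ receives at most $\frac{\tau}{\tau-T}\,\mu_k/\gamma_{k\tau}$. Her demand is thus at most $(1+o(1))W_k$, and the demand arriving in one time unit lies in $(1+o(1))rP$.

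She also stays for a whole step, of some length $\tau$, during which her rate is $O(\tau)$ by (1). So demands are bounded below. The constant $B$ absorbs the finitely many early steps.

Throughout step $\tau\ge2T$ we have $N=\Omega(\tau)$. Finally, the masses take finitely many rational values, so we can split the buyers to make all budgets equal. □

## 7. Fisher's linear case

In the next example the agents take turns at outbidding everyone else. Each prepares for her turn with ever smaller buyers who all finish together. This way of piling up buyers comes from lower bounds for processor sharing; see Edmonds (2000).

**Theorem 8.** *The infimum of $e(P)$ over linear Fisher markets, and hence over competition monotone markets, is $1/2$.*

**Proof.** By Theorem 4 we need only the examples. Fix a small $\delta>0$ and put
$$D=1/\delta,\qquad\varepsilon=\delta/n,\qquad F(x)=\delta\Bigl(\frac{n+D}{x+D}\Bigr)^{1+\delta}.$$
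Choose $n$ so large that $\varepsilon(F(1)-\delta)\ge1$.

There are $n$ agents and $n$ goods. Agent $i$ values good $i$ at $1$ and every other good at $\varepsilon$. Then $P\supseteq[0,1]^n$ and $v_i\le1+\delta$.

If $m_i>0$, then agent $i$ holds some good. Moving a little of it to another agent $c$ cannot increase $\beta\cdot u$, so $\beta_i\ge\varepsilon\beta_c$. By (1),
$$\beta_i\ge\max\bigl(m_i,\ \varepsilon\max_cm_c\bigr)/(1+\delta). \tag{7}$$

The *deadlines* of agent $i$ are the steps congruent to $i$ modulo $n$. For each deadline and each $x=1,\dots,n-1$, she has a cohort that starts $x$ steps before the deadline and has the deadline as its last step. Its mass is $F(x)-F(x+1)$, rounded up to a rational by a factor of at most $1+\delta$.

When her next deadline is $x\in\{0,\dots,n-1\}$ steps away, her old cohorts have mass at least $F(x+1)-\delta$. In every step some agent has $x=0$. Hence (7) gives
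$$\beta_i\ge\frac{\max(F(x+1)-\delta,\ 1)}{1+\delta}\ge\frac{F(x+1)}{(1+\delta)^2}.$$

By convexity, $F(x)-F(x+1)\le(1+\delta)F(x)/(x+D)$. Also,
$$\sum_{z=0}^x\frac1{F(z+1)}\le\int_{-D}^{x+2}\frac{dz}{F(z)}=\frac{x+2+D}{(2+\delta)F(x+2)} .$$
So every cohort has work at most $(1+\delta)^4(1+2\delta)^{2+\delta}/(2+\delta)$. This tends to $1/2$ as $\delta\to0$. Each agent has at most one new cohort per step, so Lemma 7 completes the proof. □

## 8. Steering the prices

We turn to markets of the form
$$P=\Bigl\{u\ge0:\ \sum_iA_{ji}u_i\le1\ \text{ for all }j\in\mathbf Z_L\Bigr\},\qquad A\ge0 .$$
Here $\beta_i=N\sum_j\pi_jA_{ji}$ for every agent with money, where $\pi_j$ is the share of good $j$ in the total price.

We would like good $\tau$ to carry the price during step $\tau$. The next lemma nearly achieves this by adding *guide* agents, who hold a constant amount of money.

A *guide system* consists of sets $Z_x$, $x\in\mathbf Z_L$, of additional agents. Each set has the same size $b\ge1$, and $|Z_x\cap Z_j|\le b/10$ for $x\ne j$. A guide agent has coefficient $1$ on good $j$ if she is in $Z_j$. Otherwise her coefficient is $1/2$ if she is in $Z_{j-1}\cup Z_{j+1}$, and $0$ if not.

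For a cohort $k$, write $A_{jk}=A_{j,i(k)}$ and $\alpha_{k\tau}=\min(A_{\tau k},A_{\tau+1,k})$.

**Lemma 9.** *Let $L\ge4$. Consider a plan of period $L$ in which $\alpha_{k\tau}>0$ whenever $k$ is present in step $\tau$. Suppose that the following hold for every step $\tau$ and good $j$.*

*(a) The old cohorts have total mass at least $K/2$.*

*(b) $\sum_{k\text{ present}}\mu_k\,(A_{jk}/A_{\tau k}-1)_+\le10$.*

*(c) $\sum_{k\text{ new}}A_{jk}\,\mu_k\sum_{\tau'}1/\alpha_{k\tau'}\le22$, where $\tau'$ ranges over the steps of $k$.*

*Then the market extended by any guide system has $e(P)=O(1/K)$, even with equal budgets.*

**Proof.** For each step $x$ and each agent in $Z_x$, add a cohort of mass $84/b$ with first step $x-1$ and last step $x$. In step $\tau$ the cohorts of $Z_\tau$ are old and those of $Z_{\tau+1}$ are new. All of them have $\alpha_{k\tau}\ge1/2$.

Fix money that is admissible for $\tau$. With sums taken over the agents who have money, set
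$$E_j=\sum_im_i\,(A_{ji}/A_{\tau i}-1),\qquad \xi_i=\beta_i/(NA_{\tau i}).$$
The constraint of good $\tau$ says that $\sum_im_i/\xi_i\le N$. Since $\xi\ge2-1/\xi$,
$$\sum_j\pi_jE_j=\sum_im_i(\xi_i-1)\ge0. \tag{8}$$

By (b), the original cohorts contribute at most $20$ to $E_j$. The old guides contribute at most $0$, and the new guides at most $168$. So $E_j\le188$ for all $j$.

Now let $j\notin\{\tau,\tau+1\}$. At least nine tenths of the agents of $Z_\tau$ have $A_{ji}/A_{\tau i}\le1/2$. At most one tenth of the agents of $Z_{\tau+1}$ have a ratio above $1$, and their ratio is at most $2$. Therefore
$$E_j\le20-0.45\cdot84+0.2\cdot84=-1 .$$

By (8), $\pi_\tau+\pi_{\tau+1}\ge1/189$. With (a), this allows us to take $\gamma_{k\tau}=K\alpha_{k\tau}/378$. By (c), the work of the new cohorts, guides included, uses at most $378(22+4\cdot84)/K$ of each good. Apply Lemma 7. □

## 9. Networks with fixed routes

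In the following construction, the good that carries the price is shared by $K$ groups of buyers with very different lifetimes. Buyers who arrive together need their expensive goods at different times. So the adversary pays for a constant number of groups on each good, while the market serves all $K$ groups from a common bottleneck.

**Theorem 10.** *For every $J\ge2$ there is an acyclic network with at most $J$ unit capacity edges, and one fixed route per agent, for which $e(P)=O(1/\log J)$. This holds even if all budgets are equal.*

**Proof.** Let $L=4^K$. For an integer $d\ge0$, let $\ell(d)$ be the least $l\ge0$ with $d<4^l$. A geometric sum gives
$$\sum_{d<4^l}2^{\,l-\ell(d)}\le\tfrac32\,4^l. \tag{9}$$

There is an agent $(x,s)$ for each $x\in\mathbf Z_L$ and each level $1\le s\le K$. Her coefficient on good $x+d$ is $2^{\ell(d)-s}$ for $0\le d<4^s$. Her other coefficients are $0$.

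For every step $x$ and level $s$, agent $(x,s)$ has a cohort of mass $4^{-s}$, with first step $x$ and last step $x+4^s-2$. At age $d$ this cohort has $\alpha=2^{\ell(d)-s}$. We check the conditions of Lemma 9.

*(a)* Each level has old mass $(4^s-2)/4^s\ge1/2$.

*(b)* Let $j=\tau+\Delta$ with $0<\Delta<L$. A cohort of level $s$ and age $d$ contributes only if $d+\Delta<4^s$. In that case
$$\frac{A_{jk}}{A_{\tau k}}-1=\sum_{l:\ d<4^l\le d+\Delta}2^{\,l-\ell(d)} .$$
For fixed $l<s$, the ages that occur are among the last $\min(\Delta,4^l)$ integers below $4^l$. The summand is nonincreasing in $d$. So by (9) these ages contribute at most $\frac32\min(\Delta,4^l)\le\frac32\,2^l\sqrt\Delta$. The sum in (b) is therefore at most
$$\tfrac32\sqrt\Delta\sum_{s:\ 4^s>\Delta}2^{-s}\le3 .$$

*(c)* By (9), $\mu_k\sum_{\tau'}1/\alpha_{k\tau'}\le3/2$ for every cohort. The coefficients of the new cohorts on good $\tau+d$ sum to at most $\sum_{s\ge\ell(d)}2^{\ell(d)-s}=2$.

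Take distinct singletons as the guide system. Lemma 9 gives $e(P)=O(1/K)$.

It remains to turn this market into a network. All coefficients lie in $[0,1]$ and are multiples of $1/Q$, where $Q=2^K$. Replace good $j$ by unit capacity edges $(j,z)$, and agent $i$ by agents $(i,z)$, for $z\in\mathbf Z_Q$. Agent $(i,z)$ uses the edges $(j,z+c)$ with $0\le c<QA_{ji}$. Split each buyer equally among the $Q$ copies of her agent.

The equilibrium is unique, so it is invariant under shifts of $z$. Giving each copy of agent $i$ the utility $u_i/Q$ puts load $\sum_iA_{ji}u_i$ on edge $(j,z)$. Hence both the process and the load of the input are unchanged.

We now have $8^K$ edges. Make them vertex-disjoint and order them. Join the head of each to the tail of every later one by a unit capacity edge. Each agent's edges then extend to a path. The new constraints are redundant, because a route that uses a joining edge also uses the edge before it.

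The network has at most $64^K$ edges. For $J\ge64$, take $K=\lfloor\log_{64}J\rfloor$. Smaller $J$ are covered by the implied constant. □

## 10. Markets with few agents

The previous construction uses exponentially many agents in $K$. If the number of goods is unrestricted, random sets of agents can take the place of individual agents.

**Theorem 11.** *For every $n\ge2$ there is a market with $n$ agents for which $e(P)=O((\log n/n)^{1/4})$, even with equal budgets.*

**Proof.** Let $K$ be large, $L=K^{K+2}$ and $b=\lceil\log_2L\rceil$. The agents are the triples $(s,c,z)\in[K]\times[b]\times[K^2]$.

For each level $s\in[K]$, cut the integers into *$s$-blocks* of length $K^s$, starting at the integers congruent to $K^{s-1}$ modulo $K^s$. Blocks of different levels never start at the same integer. For each $s$-block modulo $L$, choose an independent uniform word $(z_1,\dots,z_b)\in[K^2]^b$. The agents of this block are the $(s,c,z_c)$, $c\in[b]$.

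Let $X_x$ consist of the agents of the $K$ blocks that contain $x$. Let $Y_j$ consist, for each $s$, of the agents of the $K$ $s$-blocks immediately before the one containing $j$. Set
$$A_{ji}=1\ \text{ if } i\in Y_j,\qquad A_{ji}=1/K\ \text{ otherwise.}$$

We claim that the words can be chosen so that
$$|X_x\cap Y_j|\le10b\qquad\text{for all }x,j\in\mathbf Z_L. \tag{10}$$

Let $\Delta=(j-x)\bmod L$. Say that level $s$ *matches* if the $s$-block of $x$ is one of those used in $Y_j$. In that case $\Delta<K^{s+2}$, and an $s$-block starts in $(x,x+\Delta]$.

At most one matching level has $K^{s-1}\ge\Delta$. Indeed, two such levels $s<s'$ would put two distinct multiples of $K^{s-1}$ in $(x,x+\Delta]$. At most three levels have $K^{s-1}<\Delta<K^{s+2}$. So the matching levels contribute at most $4b$ to (10).

The other levels contribute a sum of at most $Kb$ independent indicators, each with mean at most $1/K$. By the Chernoff bound, this sum exceeds $6b$ with probability at most $2^{-6b}$. There are at most $2^{2b}$ pairs $(x,j)$, which proves the claim.

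For each step $x$ and each agent of $X_x$ of level $s$, start a cohort of mass $1/(bK^{s+1})$ in step $x$. It lasts to the end of the $(K-1)$st $s$-block after the one containing $x$. In its first block it has $\alpha\ge1/K$. In any later step $\tau$ its agent lies in $Y_\tau\cap Y_{\tau+1}$, so $\alpha=1$. We check the conditions of Lemma 9.

*(a)* At each level, the $K-1$ previous blocks supply old mass $(K-1)/K\ge1/2$.

*(b)* A cohort contributes only if it is in its first block and its agent lies in $X_\tau\cap Y_j$. Each such agent has mass at most $1/(bK)$ in these cohorts, and the ratio of her coefficients is at most $K$. By (10) the sum is at most $10$.

*(c)* Every cohort has $\mu_k\sum_{\tau'}1/\alpha_{k\tau'}\le2/b$. By (10), $\sum_{i\in X_\tau}A_{ji}\le b+10b$.

For the guide system, choose $L$ further random words in $[K^2]^b$, and let $Z_x$ consist of the pairs $(c,z_c)$ of the $x$th word. Two words agree in more than $b/10$ places with probability at most $2^bK^{-b/5}$. For large $K$ this is less than $L^{-2}$, so a valid choice exists.

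Lemma 9 gives $e(P)=O(1/K)$. There are at most $(K+1)bK^2=O(K^4\log K)$ agents. Choose the largest $K$ that $n$ permits, and add unused agents. □

## 11. A consequence for scheduling

The *weighted flow time* of a finite input is $\sum_kw_kT_k$, where $T_k$ is the length of buyer $k$'s stay. A market is *competitive at speed $\eta$* if, on all finite inputs, its weighted flow time is within a constant factor of that of the best schedule restricted to $P/\eta$.

**Corollary 12.** *The speed needed to make all markets with $J$ goods competitive is $\Theta(\log J)$, and $(1+o(1))\ln J$ suffices. For markets with $n$ agents, every speed above $3(2n)^{1/3}$ suffices, and speed $\Omega((n/\log n)^{1/4})$ is necessary. Competition monotone markets are competitive at every speed above $2$.*

**Proof.** Let $\Phi$ and $\Phi^*$ be the weighted flow times of the market and of a schedule restricted to $P/\eta$. Take $\theta=1$ in (3). Average over $a$ according to the service that this schedule gives to buyer $k$, and sum over $k$. By (2), $\Phi\le\Phi^*+(G/\eta)\Phi$. So every speed $\eta>G$ suffices, with $G$ as in Sections 4 and 5.

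Conversely, take an input from Lemma 7 with load $r'<1/\eta$, and stop the arrivals at time $t$. Uniform service has weighted flow time $O(t)$. That of the market is at least $\int_0^tN$, which grows faster than $t$. The constructions of Theorems 10 and 11 now give the lower bounds. □

## 12. Discussion

The table collects the results.

| Class of markets | Infimum of $e(P)$ |
|---|---|
| SUA | $1$ |
| Competition monotone, or linear Fisher | $1/2$ |
| $J$ goods, or fixed routes on $J$ edges | $\Theta(1/\log J)$ |
| $n$ agents | between $\Omega(n^{-1/3})$ and $O((\log n/n)^{1/4})$ |

We have not optimized constants, and the unstable markets of Sections 9 and 10 are very large. The following questions remain open.

1. What is the right exponent for $n$ agents?
2. Is the leading constant in Theorem 5 best possible?
3. Theorem 10 fixes the routes. What happens in undirected networks when each source-sink pair may use all of its paths?
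4. Among competition monotone markets, are SUA markets the only ones with $e(P)=1$, up to the units of utility?

## References

Anand, S., Garg, N., Kumar, A., 2012. Resource augmentation for weighted flow-time explained by dual fitting. In: SODA.

Andrews, M., Awerbuch, B., Fernández, A., Leighton, T., Liu, Z., Kleinberg, J., 2001. Universal-stability results and performance bounds for greedy contention-resolution protocols. J. ACM 48, 39–69.

Bhattacharjee, R., Goel, A., Lotker, Z., 2005. Instability of FIFO at arbitrarily low rates in the adversarial queueing model. SIAM J. Computing 34, 318–332.

Bonald, T., Massoulié, L., 2001. Impact of fairness on Internet performance. In: ACM SIGMETRICS, pp. 82–91.

Borodin, A., Kleinberg, J., Raghavan, P., Sudan, M., Williamson, D.P., 2001. Adversarial queuing theory. J. ACM 48, 13–38.

Cruz-Uribe, D., Neugebauer, C.J., Olesen, V., 1995. The one-sided minimal operator and the one-sided reverse Hölder inequality. Studia Math. 116, 255–270.

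Edmonds, J., 2000. Scheduling in the dark. Theoretical Computer Sci. 235, 109–141.

Fujishige, S., Makino, K., Takabatake, T., Kashiwabara, K., 2004. Polybasic polyhedra: Structure of polyhedra with edge vectors of support size at most 2. Discrete Math. 280, 13–27.

García-Cuerva, J., Macías, R., Torrea, J.L., 1993. The Hardy–Littlewood property of Banach lattices. Israel J. Math. 83, 177–201.

Im, S., Kulkarni, J., Munagala, K., 2018. Competitive algorithms from competitive equilibria: Non-clairvoyant scheduling under polyhedral constraints. J. ACM 65 (1).

Jäger, S., Lindermayr, A., Zondervan, B., 2026. Single-machine guarantees on unrelated machines and beyond: Proportional fairness for nonclairvoyant polytope scheduling. arXiv:2610.32545.

Jäger, S., Lindermayr, A., Zondervan, B., 2027. Nonclairvoyant polytope scheduling via monotone prices. arXiv:2612.44681.

Jain, K., Vazirani, V.V., 2010. Eisenberg–Gale markets: Algorithms and game-theoretic properties. Games Econ. Behav. 70, 84–106.

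Kelly, F.P., 1997. Charging and rate control for elastic traffic. Europ. Transactions Telecommunications 8, 33–37.

Massoulié, L., 2007. Structural properties of proportional fairness: Stability and insensitivity. Ann. Appl. Probab. 17, 809–839.

Riesz, F., 1932. Sur un théorème de maximum de MM. Hardy et Littlewood. J. London Math. Society 7, 10–13.
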